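# Neural Lyapunov Functions of Nonlinear Systems without a Converse Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning method can find a stability certificate only if its hypothesis class contains one. Zhou, Quartz, De Sterck and Liu proved that shallow neural networks contain Lyapunov functions for an asymptotically stable equilibrium, valid outside an arbitrarily small neighborhood of it. Their proof rests on a smooth converse Lyapunov theorem and on simultaneous approximation of derivatives. This paper gives a direct proof that quotes neither result. We take a supremum over Euler polygons and average it once. The averaging preserves the decrease inequality exactly, so we never need the supremum to be continuous. The result is a network satisfying two inequalities, from which invariance, stability and attraction all follow. The closed-loop vector field need only be continuous. The stability guarantee for learned dynamics is a short consequence.

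## 1 Introduction

Neural Lyapunov functions are trained on samples and then checked by a formal verifier in order to estimate a region of attraction (ROA) [1, 2]. A small ball around the equilibrium is usually left out of the check. The main existence result of Zhou et al. [1, Theorem 3] justifies this practice. It provides a network that satisfies the Lyapunov conditions on a large compact invariant set, apart from a small neighborhood of the origin, and that certifies the stability of a small invariant set.

The proof in [1] starts from an exact smooth Lyapunov function, and most of its difficulty lies in the converse theorem that supplies this function. Yet the behavior of that function near the equilibrium and near the boundary of the ROA is then discarded. We construct only what is needed: a network $V$ with

$$V(x)>\|x\|-\varepsilon,\qquad \nabla V(x)\cdot f(x)<-V(x)$$

on a given compact subset of the ROA. The function $V$ is negative near the origin. This lets both inequalities be strict on the whole compact set, so they survive approximation. The small stable set is $\{V\le0\}$.

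**Related work.** Smooth converse theorems go back to Massera and Kurzweil; see the survey [3]. A standard modern proof, such as that of Teel and Praly [4], has three stages. It rescales the state to suit the rate of decay and defines a value function along trajectories. It proves that this function is locally Lipschitz. It then smooths the function locally, controls the resulting errors, and patches the pieces together. Jones and Peet [5], for polynomial certificates, and Ratschan [6], for barrier certificates, also establish regularity before smoothing.

Later work on neural certificates likewise starts from an exact target. Liu et al. [7] use solutions of Zubov's equation, which they show to be $C^1$ on the ROA when the field is $C^1$ and the equilibrium is exponentially stable. Liu [8] obtains strict decrease all the way to the origin for $C^1$ fields with a stable homogeneous leading part. That proof uses a modified architecture, Rosier's converse theorem and approximation of derivatives.

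Several of our ingredients are borrowed. The exponentially weighted supremum is Yoshizawa's construction [9], also used in [4]. Enlarging the set of trajectories and proving robustness by compactness follows Clarke, Ledyaev and Stern [10]; our version is the polygon argument from Peano's existence theorem. Gaining regularity by averaging over perturbations has a precedent in Hawking's time functions [11]. The use of convolutions and Riemann sums of networks comes from [12, 13]. The choice of a reachable set as the invariant set, and the error estimate for learned dynamics, come from [1]. Our simplification lies in the choice of trajectories: one velocity is admissible on a whole ball of starting points, which makes smoothing exact.

**Contributions.**

- We prove [1, Theorem 3] with no converse theorem. The rescaling, the Lipschitz estimate, the smoothing error and the patching are all absent from the argument.
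- We replace the comparison of level sets in [1] by one differential inequality. The excluded set and the certified stable set coincide.
- We allow continuous dynamics with nonunique solutions, and we recover the guarantee for unknown systems [1, Theorem 4] without its assumption on nested level sets.

## 2 Preliminaries

We study a closed-loop system

$$\dot x=f(x),\qquad x\in\mathcal D, \tag{1}$$

where $\mathcal D\subseteq\mathbb R^n$ is an open neighborhood of the origin and $f(x)$ abbreviates $f(x,\kappa(x))$ for a fixed feedback $\kappa$.

**Model assumptions**

**Assumption 1 (Continuity).** The plant $f(x,u)$ and the feedback $\kappa$ are continuous, and the closed-loop field satisfies $f(0)=0$.

This includes the setting of [1], where the plant is Lipschitz. Solutions are taken maximal in forward time, and every requirement on solutions applies to all of them. We write $\mu$ for Lebesgue measure, $B_\varepsilon=\{x:\|x\|\le\varepsilon\}$, $\|x\|_A$ for the distance from $x$ to $A$, and $\nabla_fV=\nabla V\cdot f$. A set is *forward invariant* if solutions starting in it stay in it for all $t\ge0$.

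**Definition 1 (Set Stability).** A compact set $A$ is *uniformly asymptotically stable* (UAS) if the following hold, with the solutions concerned defined for all $t\ge0$.

1. For each $\eta>0$ there is $d>0$ such that $\|x(0)\|_A<d$ implies $\|x(t)\|_A<\eta$ for all $t\ge0$.
2. On some neighborhood of $A$, the convergence $\|x(t)\|_A\to0$ holds uniformly over the solutions starting there.

The ROA of $A$ consists of the points from which every solution exists for all $t\ge0$ and tends to $A$. We denote the ROA of the origin by $\mathcal G$.

**Definition 2 (Networks).** Fix an activation $\sigma\in C^1(\mathbb R)$ that is not a polynomial. A *network* is a finite sum $\sum_jc_j\sigma(a_j\cdot x+b_j)$.

Networks form a vector space that contains the constants and is closed under translation of $x$.

We use the Arzelà–Ascoli theorem, basic properties of Lebesgue measure, and two classical facts.

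- **(F1) Dependence on initial data** [14, Chapter II, Theorem 3.2]. If $x_k$ are solutions of (1) and $x_k(0)\to x_0\in\mathcal D$, then a subsequence converges to a solution $x$ starting at $x_0$, uniformly on compact subintervals of the domain of $x$.
- **(F2) Uniform approximation** [13, Theorem 1]. Every continuous real function on a compact subset of a Euclidean space is a uniform limit of networks.

## 3 Construct Lyapunov Functions with Euler Polygons

Fix a nonempty compact set $Q\subset\mathcal D$ and numbers $r,\delta>0$.

**Definition 3 (Euler Polygons).** A *step* from $y\in\mathbb R^n$ consists of choosing $z\in Q$ with $\|y-z\|<\delta$ and moving from $y$ with constant velocity $f(z)$ for a time $h\in(0,\delta)$. A *$\delta$-polygon* is a path $p:[0,\tau]\to\mathbb R^n$ made of finitely many consecutive steps. The path with no steps, for which $\tau=0$, is allowed from every point.

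For $y\in\mathbb R^n$, define

$$U(y)=\sup\big\{e^{\tau}\big(\|p(\tau)\|-r\big):\ p:[0,\tau]\to\mathbb R^n\text{ is a }\delta\text{-polygon with }p(0)=y\big\}. \tag{2}$$

Let $x\in Q$, $\|w\|<\delta$ and $0<h<\delta$. Choosing $z=x$ gives a step from $x+w$ to $x+w+hf(x)$. This step can be followed by any polygon from its endpoint, so

$$U(x+w)\ \ge\ e^{h}\,U\big(x+hf(x)+w\big). \tag{3}$$

The velocity in (3) does not depend on $w$. We can therefore integrate in $w$ and obtain the same inequality for the average

$$\overline U(x)=\int U(x+w)\rho(w)\,dw=\int U(y)\rho(y-x)\,dy. \tag{4}$$

Here $\rho$ is a smooth, even probability density with compact support in $\{\|w\|<\delta\}$. The second formula shows that $\overline U$ is smooth whenever $U$ is measurable and locally bounded.

## 4 Theoretical Guarantees

We state the results here and prove them in Appendix A.

### 4.1 Approximation guarantee for averages

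For an average, approximation of the gradient follows from (F2), since the derivative can be placed on the kernel. Write $\|g\|_{C^1(Q)}=\max_Q(|g|+\|\nabla g\|)$.

**Lemma 1 (Approximation of Averages).** *If $U:\mathbb R^n\to\mathbb R$ is any measurable, locally bounded function and $Q$ is compact, then the average $\overline U$ in (4) is a limit of networks in $\|\cdot\|_{C^1(Q)}$.*

### 4.2 Existence of neural Lyapunov functions

The construction of Section 3 gives the following certificate.

**Proposition 1 (Two Inequalities).** *Let the origin be UAS for (1), let $Q\subset\mathcal G$ be compact with $0\in Q$, and let $\varepsilon>0$. There is a network $V$ such that*

$$V(x)>\|x\|-\varepsilon\quad\text{and}\quad\nabla_fV(x)<-V(x)\qquad\text{for all }x\in Q. \tag{5}$$

Applying it on a forward invariant set yields the main theorem.

**Theorem 1 (Existence of Neural Lyapunov Functions).** *Let the origin be UAS for (1). Let $\mathcal I\subset\mathcal G$ be a forward invariant set of finite measure containing the origin, and fix $\gamma_1,\varepsilon>0$. There are compact forward invariant sets $K\subset Q\subset\mathcal G$, a network $V_\phi$ with $V_\phi(0)=0$, and constants $b,c>0$ with the following properties.*

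*(a) $K\subset\mathcal I$ and $\mu(\mathcal I\setminus K)<\gamma_1$.*

*(b) The sublevel set $\mathcal A=\{x\in Q:V_\phi(x)\le c\}$ is a compact neighborhood of the origin, contained in $B_\varepsilon$ and in the interior of $Q$.*

*(c) The Lyapunov conditions $V_\phi>c$ and $\nabla_fV_\phi<-b$ hold on $Q\setminus\mathcal A$, and hence on $K\setminus\mathcal A$.*

*(d) Every solution starting in $Q$ satisfies $V_\phi(x(t))-c\le e^{-t}\big(V_\phi(x(0))-c\big)$. This certifies that $\mathcal A$ is forward invariant and UAS, and that its ROA contains $Q$, and hence $K$.*

Theorem 3 of [1] asks for a closed invariant UAS set $\mathcal B\supset\mathcal A$ with $\mu(\mathcal B\setminus\mathcal A)<\gamma_2$. By (d), the choice $\mathcal B=\mathcal A$ works for every $\gamma_2>0$.

**Remark 1.** The conditions $\mu(\mathcal I)<\infty$ and $0\in\mathcal I$ are not printed in [1, Theorem 3], but its proof uses both, and neither can be dropped. A compact $K$ has finite measure, and a nonempty compact forward invariant subset of $\mathcal G$ contains the origin. Thus (a) fails for $\dot x=-x$ with $\mathcal I=\mathbb R$, and also with $\mathcal I=(0,1)$ and $\gamma_1<1$. The proof in [1] further treats $\mathcal I$ as open, which we do not need.

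### 4.3 Stability guarantees for unknown systems

Let $\phi(x)=\phi(x,\kappa(x))$ be a learned model of the closed-loop field. Let $X\subset\mathcal D$ be a compact verification domain, fix $\varepsilon>0$, and set $S=\{x\in X:\|x\|\ge\varepsilon\}$. The framework of [1] uses a solver and sampling bounds to establish, for some $\beta,M>0$,

$$V>0,\qquad\nabla_\phi V<-\beta,\qquad\|\nabla V\|<M\qquad\text{on }S, \tag{6}$$

$$\|f-\phi\|<\beta/M\qquad\text{on }S. \tag{7}$$

**Theorem 2 (Guarantees from Learned Dynamics).**

*(a) If a $C^1$ function $V$ and a model $\phi$ satisfy (6) and (7), then $V>0$ and $\nabla_fV<0$ on $S$.*

*(b) Suppose in addition that the origin is UAS and $B_\varepsilon\subset\mathcal G$. If $\Omega=\{x\in X:V(x)\le\ell\}$ does not meet $\partial X$, then solutions of (1) starting in $\Omega$ converge uniformly to the origin.*

*(c) Conversely, suppose that the origin is UAS and $X\subset\mathcal G$. There are a network $V$ with $V(0)=0$ and constants $\beta,M>0$ such that (6) holds for every model satisfying (7). Network models satisfying (7) exist.*

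This gives a precise form of [1, Theorem 4]. The additional hypotheses that the origin is UAS and that $B_\varepsilon\subset\mathcal G$ are both part of Assumption 3 of [1], where they come from a local quadratic Lyapunov function. Assumption 4 of [1] is not needed.

## 5 Conclusion

The existence of neural Lyapunov functions outside a small neighborhood of an equilibrium does not require an exact Lyapunov function. A supremum over Euler polygons, averaged once, gives two inequalities that contain the whole certificate. Obtaining useful bounds on the network width from this construction is a natural next question.

## Appendix A: Proofs

We begin with the approximation lemma.

**Proof of Lemma 1.** Let $E$ be a closed ball containing $Q+\operatorname{supp}\rho$. For any network $N$, differentiating the kernel in (4) gives

$$\|\overline U-\overline N\|_{C^1(Q)}\le\max\big(\rho+\|\nabla\rho\|\big)\int_E|U-N|.$$

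Continuous functions are dense in $L^1(E)$, so by (F2) we can choose $N$ to make the right side arbitrarily small.

Now partition $\operatorname{supp}\rho$ into finitely many measurable pieces $P_j$, pick $w_j\in P_j$, and set $\lambda_j=\int_{P_j}\rho$. The function $\sum_j\lambda_jN(x+w_j)$ is a network. Since $N$ and $\nabla N$ are uniformly continuous on $E$, it tends to $\overline N$ in $C^1(Q)$ as the mesh tends to zero. ∎

We also need a standard compactness property, which we prove for completeness. Let $R(W)$ be the set of points $x(t)$, $t\ge0$, on solutions starting in $W$.

**Lemma 2 (Reachable Sets).** *Let the origin be UAS, and let $W\subset\mathcal G$ be compact with $0\in W$. Then solutions starting in $W$ tend to the origin uniformly, and $R(W)$ is a compact forward invariant subset of $\mathcal G$.*

**Proof.** Take any solutions $x_k$ starting in $W$ and any times $t_k\ge0$. By (F1), after passing to a subsequence, $x_k$ converges locally uniformly on $[0,\infty)$ to a solution $x$ starting in $W$, and $t_k\to t\in[0,\infty]$.

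If $t<\infty$, then $x_k(t_k)\to x(t)\in R(W)$.

If $t=\infty$, then $x_k(t_k)\to0\in R(W)$. Indeed, given $\eta>0$, take $d$ from Definition 1 and a time $s$ with $\|x(s)\|<d$. For large $k$ we have $\|x_k(s)\|<d$ and $t_k\ge s$, so $\|x_k(t_k)\|<\eta$.

The two cases show that $R(W)$ is compact. The second also rules out sequences with $t_k\to\infty$ and $\|x_k(t_k)\|\ge\eta$, which proves uniform convergence. Finally, every solution starting in $R(W)$ is, by concatenation, the tail of a solution starting in $W$. Hence it stays in $R(W)$ and tends to the origin. ∎

We can now construct the network satisfying (5).

**Proof of Proposition 1.** Put $r=\varepsilon/3$ and $F=\max_Q\|f\|$. By Lemma 2, choose $T>0$ such that $\|x(T)\|<r$ for every solution starting in $Q$.

(**Choice of $\delta$**). We claim that, for some $\delta>0$, every $\delta$-polygon of duration at least $T$ ends in $B_r$. Otherwise, for each $k$, take a $(1/k)$-polygon that violates this, and let $p_k:[0,T]\to\mathbb R^n$ be its last $T$ units of time. Then $\|p_k(T)\|>r$, and there is a piecewise constant function $z_k:[0,T]\to Q$ with

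$$p_k(t)=p_k(0)+\int_0^tf(z_k(s))\,ds,\qquad\|p_k(t)-z_k(t)\|\le\frac{1+F}{k}.$$

The $p_k$ are uniformly bounded and $F$-Lipschitz. By Arzelà–Ascoli, along a subsequence, $p_k$ and $z_k$ converge uniformly to the same path $x$ in $Q$. Passing to the limit in the integral shows that $x$ solves (1). But $\|x(T)\|\ge r$, contrary to the choice of $T$.

(**The supremum**). Define $U$ by (2) with this $\delta$. The polygon with no steps contributes $\|y\|-r$, and polygons of duration at least $T$ contribute nothing positive. Therefore

$$\|y\|-r\le U(y)\le e^T(\|y\|+FT).$$

Every sufficiently small translate of a $\delta$-polygon is again a $\delta$-polygon, with the same points $z$, because only finitely many strict inequalities are involved. Hence each set $\{U>a\}$ is open, and $U$ is measurable.

(**Averaging**). The average $\overline U$ is thus smooth. Since $\rho$ is even,

$$\overline U(x)\ge\int\|x+w\|\rho(w)\,dw-r\ge\Big\|\int(x+w)\rho(w)\,dw\Big\|-r=\|x\|-r.$$

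For $x\in Q$ and $0<h<\delta$, integrating (3) against $\rho$ gives

$$\overline U(x)\ge e^h\,\overline U(x+hf(x)).$$

The two sides agree at $h=0$, so differentiating there yields $\overline U(x)+\nabla_f\overline U(x)\le0$.

Consequently $\overline U-r$ satisfies both inequalities in (5) with margin at least $r$. By Lemma 1, there is a network $V$ with $\|V-(\overline U-r)\|_{C^1(Q)}<r/(1+F)$. This network satisfies (5). ∎

The main theorem now follows from (5).

**Proof of Theorem 1.** Decrease $\varepsilon$ so that $B_\varepsilon\subset\mathcal G$. By inner regularity of $\mu$, choose a compact $W\subset\mathcal I$ with $0\in W$ and $\mu(\mathcal I\setminus W)<\gamma_1$. Set

$$K=R(W),\qquad Q=R(W\cup B_\varepsilon).$$

By Lemma 2, both are compact forward invariant subsets of $\mathcal G$. Forward invariance of $\mathcal I$ gives $W\subset K\subset\mathcal I$, which proves (a).

(**Lyapunov conditions**). Take $V$ from Proposition 1. Since $f(0)=0$, the second inequality in (5) gives $V(0)<0$. Put $c=-V(0)$ and $V_\phi=V+c$, so that

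$$\mathcal A=\{x\in Q:V(x)\le0\}.$$

Since $V(0)<0$ and $B_\varepsilon\subset Q$, this is a compact neighborhood of the origin. By the first inequality in (5), it lies in $\{\|x\|<\varepsilon\}\subset\operatorname{int}Q$. This proves (b). Let $b=-\max_Q(V+\nabla_fV)>0$. On $Q\setminus\mathcal A$ we have $V>0$ and $\nabla_fV\le-b-V<-b$, which proves (c).

(**Uniform stability and attractivity**). A solution starting in $Q$ stays in $Q$, so $e^tV(x(t))$ decreases by (5). Thus

$$V(x(t))\le e^{-t}V(x(0)). \tag{8}$$

In particular, $\mathcal A$ is forward invariant. Given $\eta>0$, choose $m>0$ such that $V\ge m$ on the compact set $\{x\in Q:\|x\|_{\mathcal A}\ge\eta\}$. Every point of $O=\{x\in Q:V(x)<m\}$ is then at distance less than $\eta$ from $\mathcal A$.

The set $O$ is a neighborhood of the compact set $\mathcal A$, and it is forward invariant by (8). This gives condition 1 of Definition 1. Also by (8), every solution starting in $Q$ lies in $O$ once $e^{-t}\max_QV<m$. This gives condition 2 on the neighborhood $Q$, and completes (d). ∎

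It remains to treat learned dynamics.

**Proof of Theorem 2.** Whenever $\|\nabla V\|<M$ on $S$ and (7) holds, we have

$$|\nabla_fV-\nabla_\phi V|\le\|\nabla V\|\,\|f-\phi\|<\beta\qquad\text{on }S. \tag{9}$$

Together with (6), this proves (a).

For (b), suppose that a solution starting in $\Omega$ never meets $B_\varepsilon$. By (a), $V$ decreases along it while it is in $X$, so it cannot reach $\partial X$. It therefore stays in the compact set $\Omega\cap S$ and exists for all $t\ge0$. On that set $\nabla_fV$ has a negative maximum, so $V(x(t))\to-\infty$, contradicting $V>0$. Hence every solution from $\Omega$ meets $B_\varepsilon\subset\mathcal G$, and $\Omega\subset\mathcal G$. Lemma 2, applied to $\Omega\cup\{0\}$, makes the convergence uniform.

For (c), apply Proposition 1 to $Q=X\cup\{0\}$ and call the resulting network $V_0$. By (5), $V_0(0)<0$, while $V_0>0$ and $\nabla_fV_0<0$ on $S$. Set $V=V_0-V_0(0)$, which is positive on $S$. By compactness, choose $\beta,M>0$ with $\nabla_fV<-2\beta$ and $\|\nabla V\|<M$ on $S$. Then (9) gives (6) for every model satisfying (7). Such network models exist by (F2), applied to each component of the plant on the compact set $\{(x,\kappa(x)):x\in X\}$. ∎

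## Appendix B: Limitations

1. As in [1], these are existence results. They do not bound the width of the network or show that a training algorithm will find it.
2. As in [1], strict decrease is not asserted throughout $\mathcal A\setminus\{0\}$. The argument does not reprove the full converse Lyapunov theorem, and it is short because Theorem 1 needs less. For strict decrease up to the equilibrium under further hypotheses, see [8].
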